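# Gap Dependence of Thompson Sampling for Stochastic Partial Monitoring: The Degree Is Half the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the expected regret of Thompson sampling depends on the suboptimality gap $\Delta$ in finite linear partial monitoring with an $M$-dimensional parameter. Under strong local observability the regret is $O(\log T)$, but the existing analysis leaves an additive term whose degree in $1/\Delta$ is about $M$. We show that half of this degree is unavoidable. For every $M\ge3$ we construct one linear bandit with $4M-6$ arms on which Thompson sampling, with the exact Gaussian posterior and any prior variance, has regret $\Omega(\Delta^{-M/2})$ once $\log T\ge1/\Delta$. Conversely, in every strongly locally observable game, an action with gap $\Delta$ is played $O(\Delta^{-2}\log T)+\tilde O(\Delta^{-(M+3)/2})$ times in expectation, even under sub-Gaussian noise. A second construction shows that the exponent $(M+3)/2$ is exact for $M\ge4$.

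## 1 Introduction

In partial monitoring (PM), a learner repeatedly chooses an action and receives a signal that need not reveal its loss (Bartók et al., 2011). When losses and signals are linear in an unknown parameter, the model contains the linear bandit problem (Kirschner et al., 2020).

Thompson sampling (TS) plays the action that is best for a parameter drawn from the posterior. Vanchinathan et al. (2014) applied it to PM, and Tsuchiya et al. (2020) gave the first problem-dependent guarantee. For strongly locally observable linear games, they bounded the expected regret of their algorithm TSPM-Gaussian by $O(\log T)$ for sufficiently large $T$. The terms dropped from this statement include a multiple of $\epsilon^{-(M+2)}$, where $\epsilon$ is of the order of the smallest gap (their Appendix F.6). They left open a finer analysis of the regret before convergence, and the extension to sub-Gaussian noise.

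Similar terms occur for combinatorial TS, where the degree in $1/\Delta$ grows with the size of an action (Wang and Chen, 2018; Perrault et al., 2020). They do not occur for independent arms (Agrawal and Goyal, 2013a). They come from asking the sample to fall in a small neighbourhood of the true parameter, so they could be an artifact of the proofs.

Known lower bounds do not decide this. Wang and Chen (2018), Hamidi and Bayati (2020) and Zhang and Combes (2021) obtain regret exponential in the dimension, but no growing power of $1/\Delta$ when the dimension is held fixed. Lattimore and Szepesvári (2017) concern the coefficient of $\log T$. Recent work treats smooth action sets (Abeille et al., 2025), the interaction of dimension and tempering (Jaiswal et al., 2026), and a prior-dependent additive term in the Bayesian regret (Zhu et al., 2026).

Our goal is to determine the degree. We first give a fixed linear bandit on which it is at least $M/2$. To our knowledge, this is the first lower bound for TS whose degree in $1/\Delta$ grows with the dimension. We then determine the exact exponent for the class of strongly locally observable games. Finally, we show that inflating the posterior covariance by any constant factor larger than one removes the dimension from the exponent.

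## 2 Preliminaries

A *linear PM game* has $N$ actions. Action $i$ has a loss vector $L_i\in\mathbb R^M$ and a signal matrix $S_i\in\mathbb R^{A\times M}$. In round $t$ the learner plays $i(t)$ and observes
$$y(t)=S_{i(t)}p^*+\epsilon_t ,$$
where $p^*\in\mathbb R^M$ is unknown. Unless stated otherwise, the $\epsilon_t$ are independent $\mathcal N(0,I)$ vectors. A *linear bandit* is the case $S_i=L_i^\top$.

We label an optimal action by $1$ and write $\Delta_i=(L_i-L_1)^\top p^*$. Let $N_i(t)$ be the number of plays of $i$ before round $t$. The regret is $\mathrm{Reg}(T)=\sum_i\Delta_iN_i(T+1)$.

**Definition 1 (Strong local observability).** A game is *strongly locally observable with constant $\zeta$* if for all $i,j$ there is $z_{i,j}$ with $L_i-L_j=(S_i^\top,S_j^\top)z_{i,j}$ and $\|z_{i,j}\|\le\zeta$.

Every linear bandit has this property with $\zeta=\sqrt2$.

**The algorithm.** By TS we mean TSPM-Gaussian. It has parameters $\lambda>0$ and $n_{\rm init}\ge1$, and uses
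$$B_t=\lambda I+\sum_{s<t}S_{i(s)}^\top S_{i(s)},\qquad \hat p_t=B_t^{-1}\sum_{s<t}S_{i(s)}^\top y(s).$$
It first plays each action $n_{\rm init}$ times. Afterwards it draws $\tilde p_t\sim\mathcal N(\hat p_t,B_t^{-1})$ and plays an action minimizing $L_i^\top\tilde p_t$. Ties are broken by a fixed measurable function of $\tilde p_t$. The sampling distribution is the exact posterior for the prior $\pi=\mathcal N(0,\lambda^{-1}I)$.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|x\|_B^2=x^\top Bx$. The standard basis is $e_1,\dots,e_M$. The positive constants $c,C$ may change from line to line and never depend on the gaps or on $T$. The standard Gaussian tail $\bar\Phi$ is log-concave, and
$$e^{x^2/2}\bar\Phi(x)\ \text{ is decreasing and lies in }\ [c/(1+x),\,1/x]\quad(x>0).\tag{1}$$

## 3 Games in Which Thompson Sampling Focuses

### 3.1 Focused Posteriors

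Our games contain a *null action* $0$, with $L_0=0$ and $S_0=0$, and all other loss vectors are nonzero. The null action leaves the posterior unchanged. In this section and in Appendices A–C, we therefore index the process by the number $m$ of non-null plays.

Let $k_m$ be the $m$-th non-null action, and let $\mathcal H_m$ record the first $m$ such actions and their feedback. Let $g_m$ be the density of the resulting posterior $\mathcal N(\hat p_m,B_m^{-1})$. Let $q_m$ be the probability that a sample from $g_m$ selects a non-null action. After the initialization, $k_{m+1}$ is selected by a sample conditioned on this event. With $D_{k,m}=L_k^\top\hat p_m/\|L_k\|_{B_m^{-1}}$, we have
$$\mathbb P(k_{m+1}=k\mid\mathcal H_m)\le\frac{\bar\Phi(D_{k,m})}{q_m},\qquad q_m\ge\max_{k\ne0}\bar\Phi(D_{k,m}).\tag{2}$$

The point of the hyperplane $\{x:L_1^\top x=0\}$ nearest to $p$ in $\|\cdot\|_B$ is
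$$\Psi(p,B)=p-\frac{L_1^\top p}{L_1^\top B^{-1}L_1}B^{-1}L_1 .$$
We call it the *contact point*. It does not change when $B$ is rescaled.

**Definition 2 (Focusing).** Given $K\ge1$, an integer $n$ and $p^*$, let $\mathcal A_m$ be the event that
$$\frac nKI\preceq B_m\preceq KnI,\qquad \frac1K\le L_1^\top\hat p_m\le K,\qquad \|\Psi(\hat p_m,B_m)-p^*\|\le\frac K{\sqrt n}.$$

We write $\mathbb P_\theta$ for the law of the process under parameter $\theta$, and $\mathbb P_\pi=\int\mathbb P_\theta\,\pi(d\theta)$.

**Proposition 1.** *For every $K$ there are $c,C>0$ with the following property. If $n\ge Nn_{\rm init}$, $\log T\ge Cn$ and $-1/n\le L_1^\top p^*<0$, then*
$$\mathbb E_{p^*}[N_0(T+1)]\ \ge\ c\,n^{(M+1)/2}\sum_{m=n}^{2n-1}\mathbb E_\pi\!\left[\mathbf 1[\mathcal A_m]\frac{\bar\Phi(D_{1,m})}{q_m}\right]-n.\tag{3}$$

The proof is in Appendix A. Informally, suppose the data make every non-null action look bad by $D$ standard deviations. TS then waits about $e^{D^2/2}$ rounds. If the contact point is near $p^*$, such data have probability about $e^{-D^2/2}$.

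The two exponentials cancel, so what matters is how many distinguishable estimates have their contact point near $p^*$. If $B_m$ is fixed in advance, these estimates lie along a line. In the games below, TS adapts $B_m$ so that they fill a hypersurface or an open set.

### 3.2 Two Games

**The cone bandit.** Let $M\ge3$, $\alpha=\sqrt3/2$, $\beta=\sqrt{M-1}$ and $\gamma=\sqrt{M-7/4}$. The cone bandit is the linear bandit with the $4M-6$ arms
$$L_0=0,\qquad L_1=e_1+\beta e_2,\qquad e_1\pm\alpha e_2\pm\gamma e_j\quad(3\le j\le M),$$
where all four sign choices are used. For $0<\Delta\le1$ the parameter is
$$p^*=e_1-(1+\Delta)L_1/M .$$
Every nonzero arm has squared norm $M$. Hence $\|p^*\|\le1$ and $L_1^\top p^*=-\Delta$. Arm $1$ is optimal and the null arm has gap $\Delta$. Every other gap is at least $(\beta^2-\alpha\beta)/M>1/4$.

**The steering game.** Let $M\ge2$ and $0<\eta<1$. Besides the null action, there is one action for each $s\in\{\pm e_2,\dots,\pm e_M\}$, with
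$$L_s=(1-\eta)e_1+\eta s,\qquad S_s=I+se_1^\top .$$
The parameter is $p^*=-\Delta(e_1+e_2)$. The unique optimal action is $s=e_2$, and the null action has gap $\Delta$. Both $S_s$ and $S_s^{-1}=I-se_1^\top$ have operator norm at most $2$. The game is therefore strongly locally observable with $\zeta=4$ for every $\eta$.

## 4 Theoretical Analysis

### 4.1 Regret Lower Bounds

In the next two theorems, $c$ and $C$ depend only on $M$, $\lambda$ and $n_{\rm init}$.

**Theorem 2 (A fixed linear bandit).** *In the cone bandit, if $\min\{\log T,1/\Delta\}\ge C$, then*
$$\mathbb E[N_0(T+1)]\ge c\min\{\log T,1/\Delta\}^{(M+2)/2}.$$
*In particular, $\mathbb E[\mathrm{Reg}(T)]\ge c\,\Delta^{-M/2}$ whenever $\log T\ge1/\Delta\ge C$.*

The proof is in Appendix B. Taking $\Delta=1/\log T$ rules out every regret bound of the form $O(\Delta^{-1}(\log T)^a)$ with $a<M/2-1$. This holds even if the constant depends arbitrarily on the arm set.

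On this instance the bound of Tsuchiya et al. (2020) reads $O(\Delta^{-2}\log T)$. For $M\ge7$ and small $\Delta$, it can therefore hold for all $T\ge T_0$, with a constant independent of $\Delta$, only if $T_0\ge\exp(c\,\Delta^{2-M/2})$.

**Theorem 3 (Partial monitoring).** *If $\min\{\log T,1/\Delta\}\ge C$ and $\eta$ is small enough in terms of $\Delta$ and $T$, then in the steering game*
$$\mathbb E[N_0(T+1)]\ge c\min\{\log T,1/\Delta\}^{(M+3)/2}.$$

The proof is in Appendix C. In this game every non-null action observes the whole parameter, up to noise.

### 4.2 Regret Upper Bound

For the upper bound we allow *sub-Gaussian noise*: given the past and the current sample, $\mathbb E[e^{u^\top\epsilon_t}]\le e^{\|u\|^2/2}$ for all $u$.

**Theorem 4 (Upper bound).** *Consider a strongly locally observable game with $M\ge2$, sub-Gaussian noise and $\|p^*\|\le1$. For all $T\ge3$ and every action $j$ with $\Delta_j>0$,*
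$$\mathbb E[N_j(T+1)]\le C\,\frac{\log T}{\Delta_j^2}+C\,\frac{\log^N(2+1/\Delta_j)}{\Delta_j^{(M+3)/2}},\tag{4}$$
*where $C$ depends only on the signal matrices, $\zeta$, $\lambda$ and $n_{\rm init}$. If the sample is instead drawn from $\mathcal N(\hat p_t,\omega B_t^{-1})$ for a fixed $\omega>1$, then (4) holds with $2$ in place of $(M+3)/2$, and $C$ also depends on $\omega$.*

The proof is in Appendix D.

**Corollary 5.** *For $M\ge4$ and exact posterior sampling, the exponent $(M+3)/2$ in (4) cannot be lowered.*

*Proof.* Apply Theorem 3 with $T=\lceil e^{1/\Delta}\rceil$ and let $\Delta\to0$. The first term of (4) is $O(\Delta^{-3})$, and the signal matrices and $\zeta$ do not depend on $\eta$. ∎

*Remark.* Appendix E.5 of Tsuchiya et al. (2020) states that
$$\min_{\|x\|\le2\epsilon}\max_{\|x'\|\le\epsilon}\|a+x+x'\|_B^2=\min_{\|x\|\le\epsilon}\|a+x\|_B^2\quad\text{if }\epsilon<\|a\|/3 .$$
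For $B=\mathrm{diag}(1,100)$, $a=(4,0)$ and $\epsilon=1$, the left side is at least $100$ and the right side is $9$. We do not use this identity, so Theorem 4 also gives an independent proof of their logarithmic rate.

### 4.3 Technical Difficulties of the Analysis

The lower bounds concern a polynomial factor in front of an exponentially small probability. Changing measure to a misleading parameter is a standard way to estimate such probabilities; see Fan and Glynn (2021). A single parameter does not suffice here. We change measure to the prior, for which the likelihood ratio is the posterior density at $p^*$ divided by the prior density.

We must then locate the contact point to within $n^{-1/2}$. In the cone bandit, TS nearly equalizes the $D_{k,m}$. Russo (2016) found a similar balance of evidence in best-arm identification, and the balance equations are of the type studied by Kiefer and Wolfowitz (1960). We obtain the required precision by an argument of the kind used for herding (Welling, 2009). The arms are chosen so that balance forces the contact point onto one fixed line.

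The upper bound uses the method of mixtures (Abbasi-Yadkori et al., 2011) and the charging of waiting times to rarely played actions (Agrawal and Goyal, 2013a,b). Like Tsuchiya et al. (2020), we control inverse selection probabilities by a supermartingale. However, $\log T$ is about $1/\Delta$ at the critical horizon, so each lost factor of $\log T$ would change the exponent. We avoid such losses by mixing only over directions that the frequently played actions do not observe.

## 5 Conclusion and Discussion

The additive term in the regret of exact TS has worst-case degree $M/2+O(1)$ in $1/\Delta$. For the number of plays of an action in strongly locally observable games with $M\ge4$, the exponent is exactly $(M+3)/2$. The benefit of inflation in Theorem 4 parallels the mismatched sampling paradox of Zhang and Combes (2024), but appears here in fixed dimension.

Our lower bounds come from rare runs and reach full strength at horizons exponential in $1/\Delta$. They do not rule out good high-probability or minimax bounds. We have not optimized the constants in $M$ or $N$. For a single fixed game, a factor of about $\Delta^{-1/2}$ remains between Theorems 2 and 4. We also do not know whether focusing occurs for the multinomial posterior of discrete PM.

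## A Proof of Proposition 1

Let $W_m$ be the number of rounds after the $m$-th non-null play, up to and including the next one. For $m\ge n$, given $\mathcal H_m$, it is geometric with mean $1/q_m$. Put $w=\lfloor T/n\rfloor-2$. Then
$$N_0(T+1)\ge\sum_{m=n}^{2n-1}\min\{W_m,w\}-n .$$
Indeed, if the $2n$-th non-null play occurs by round $T$, the left side is at least $\sum_m(W_m-1)$. Otherwise it is at least $T-2n\ge nw$.

On $\mathcal A_m$ we have $c\sqrt n\le D_{1,m}\le C\sqrt n$. By (1) and (2), $q_m\ge1/w$ once $\log T$ is a large enough multiple of $n$. Hence, on $\mathcal A_m$,
$$\mathbb E[\min\{W_m,w\}\mid\mathcal H_m]=\frac{1-(1-q_m)^w}{q_m}\ge\frac1{2q_m}.$$

The density of $\mathcal H_m$ under $\mathbb P_\theta$ is the Gaussian likelihood times a factor that does not depend on $\theta$. Bayes' formula gives $d\mathbb P_{p^*}/d\mathbb P_\pi=g_m(p^*)/\pi(p^*)$ on $\mathcal H_m$. Since the prior density is bounded,
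$$\mathbb E_{p^*}[N_0(T+1)]\ge c\sum_{m=n}^{2n-1}\mathbb E_\pi\big[\mathbf 1[\mathcal A_m]\,g_m(p^*)/q_m\big]-n .$$

It remains to bound $g_m(p^*)$. Write $\psi=\Psi(\hat p_m,B_m)$. Expanding around $\psi$ gives, on $\mathcal A_m$,
$$\|p^*-\hat p_m\|_{B_m}^2=D_{1,m}^2+\|p^*-\psi\|_{B_m}^2-\frac{2(L_1^\top p^*)(L_1^\top\hat p_m)}{L_1^\top B_m^{-1}L_1}\le D_{1,m}^2+C .$$
Therefore $g_m(p^*)\ge c\,n^{M/2}e^{-D_{1,m}^2/2}\ge c\,n^{(M+1)/2}\bar\Phi(D_{1,m})$ by (1). ∎

## B Regret Analysis of the Cone Bandit

Here $k$ ranges over the nonzero arms. Define
$$\mathcal V=\mathrm{span}\{L_kL_k^\top\},\qquad p^\circ=e_1-\frac{L_1}M=\frac{\beta^2}{M}\Big(e_1-\frac{e_2}\beta\Big),\qquad \phi_k(p,H)=\frac{(L_k^\top p)^2}{L_k^\top H^{-1}L_k}.$$

### B.1 Balanced Designs

**Lemma 6.** *(a) There are positive weights $w_k$ summing to one with $\sum_kw_kL_kL_k^\top=I$.*

*(b) If $Q$ is symmetric and $L_k^\top QL_k=0$ for all $k$, then $QL_1$ is a multiple of $p^\circ$.*

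*Proof.* (a) Put $b=\beta/(4\alpha(M-2))$, which is less than $1$. Give $L_1$ the weight $1/(4M-7)$. For $\sigma=\pm1$, give $e_1+\sigma\alpha e_2\pm\gamma e_j$ the weight $(1-\sigma b)/(4M-7)$.

The diagonal entries of the sum equal one because
$$1+4(M-2)=\beta^2+4(M-2)\alpha^2=4\gamma^2=4M-7 .$$
The $(1,2)$ entry vanishes by the choice of $b$. The other entries vanish by the symmetry in $\pm\gamma$.

(b) Comparing the four sign choices for each $j\ge3$ gives $Q_{12}=Q_{1j}=Q_{2j}=0$. Arm $1$ then gives $Q_{11}+\beta^2Q_{22}=0$. Thus $QL_1=Q_{11}(e_1-e_2/\beta)$. ∎

**Lemma 7.** *On an open cone around $e_1$ there is a continuous map $\theta\mapsto H_\theta\in\mathcal V$, with positive definite values of trace $M$ and $H_{e_1}=I$, such that:*

1. *$\phi_k(\theta,H_\theta)$ has the same value $\phi_\theta$ for all $k$;*
2. *$\Psi(\theta,H_\theta)=f(\theta)p^\circ$, where $f$ is continuous, positively homogeneous of degree one, and $f(e_1)=1$.*

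*Proof.* Consider the orthogonal projection of $H^{-1}-M\theta\theta^\top$ onto $\mathcal V$, as a function of $H\in\mathcal V$ and $\theta$. It vanishes exactly when $L_k^\top H^{-1}L_k=M(L_k^\top\theta)^2$ for all $k$. This holds at $(H,\theta)=(I,e_1)$, and $I\in\mathcal V$ by Lemma 6(a). The derivative in $H$ at this point is minus the identity of $\mathcal V$.

The implicit function theorem gives a continuous solution $H(\theta)$ near $e_1$. Let $H_\theta$ be $H(\theta/\theta_1)$ rescaled to have trace $M$. This proves 1.

The matrix $Q=\theta\theta^\top-\phi_\theta H_\theta^{-1}$ satisfies the hypothesis of Lemma 6(b), and $\Psi(\theta,H_\theta)=QL_1/(L_1^\top\theta)$. This proves 2, because $H_\theta$ is constant along rays and $\Psi(e_1,I)=p^\circ$. ∎

### B.2 Tracking the Balanced Design

Let $\xi_m=\sum_{l\le m}L_{k_l}\epsilon_l$, where $\epsilon_l$ is the noise of the $l$-th non-null play. Under $\mathbb P_\theta$ we have $\hat p_m-\theta=B_m^{-1}(\xi_m-\lambda\theta)$.

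**Lemma 8.** *For every small enough closed ball $U$ centered at $e_1$, there are $c,C,n_0$ with the following property. For all $\theta\in U$ and $n\ge n_0$, with $\mathbb P_\theta$-probability at least $c$,*
$$\|B_m-mH_\theta\|+\|\xi_m\|\le C\sqrt n\quad\text{for all }n\le m\le2n .$$

*Proof.* Put
$$X_m=B_m-\lambda I-mH_\theta=\sum_{l\le m}(L_{k_l}L_{k_l}^\top-H_\theta).$$
This is a traceless element of $\mathcal V$. For a nonzero traceless $X\in\mathcal V$, the numbers $L_k^\top XL_k$ are not all zero, and their $w$-average is zero. By compactness there is $\kappa>0$ such that
$$\min_kL_k^\top XL_k\le-4\kappa\|X\|\quad\text{for all traceless }X\in\mathcal V.\tag{5}$$

*Step 1: linearization.* We have $D_{k,m}^2=m\,\phi_k(\hat p_m,B_m/m)$. The function $\phi_k$ is smooth near $(e_1,I)$, and its derivative in $H$ there is $Y\mapsto L_k^\top YL_k/M^2$.

Choose a small $\rho>0$. Then take $U$ so small that $\|\theta-e_1\|\le\rho$ and $\|H_\theta-I\|\le\min\{\kappa,\rho/2\}$ on $U$. Suppose that $m$ is large and
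$$\|X_m\|\le\rho m,\qquad\|\xi_m\|\le\rho m.\tag{6}$$
Then $B_m\succeq mI/2$, $\|\hat p_m-\theta\|\le C(1+\|\xi_m\|)/m$, and all $D_{k,m}$ are positive. If $\rho$ is small enough, the mean value theorem gives
$$\big|M^2(D_{k,m}^2-m\phi_\theta)-L_k^\top X_mL_k\big|\le\kappa\|X_m\|+C(1+\|\xi_m\|).\tag{7}$$

*Step 2: one play.* Suppose in addition that, for some $a\ge1$,
$$\|\xi_m\|\le a,\qquad D_{k_{m+1},m}^2\le\min_kD_{k,m}^2+a .$$
Write $L=L_{k_{m+1}}$. Applying (7) to $k_{m+1}$ and to the minimizer in (5) gives $L^\top X_mL\le-2\kappa\|X_m\|+Ca$. Since $X_m$ is traceless, $|\langle X_m,H_\theta\rangle|\le\kappa\|X_m\|$. Hence
$$\|X_{m+1}\|^2\le\|X_m\|^2-2\kappa\|X_m\|+Ca .$$
We also have $\|X_{m+1}\|\le\|X_m\|+C$. So there is a constant $C_1\ge1$ with
$$\|X_{m+1}\|\le\max\{\|X_m\|,C_1a\}.\tag{8}$$

*Step 3: a good start.* Fix a large $n_0$, in particular such that $C_1m^{2/3}\le\rho m$ for $m\ge n_0$. By Lemma 6(a), some sequence of $n_0$ nonzero arms extends the initialization and satisfies $\|\sum_lL_{k_l}L_{k_l}^\top-n_0I\|\le\rho n_0/2$.

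Consider the event that TS follows this sequence and that $|\epsilon_l|\le1/(n_0\sqrt M)$ for all $l\le n_0$. Its probability is bounded below uniformly on $U$. This is because arm $k$ is uniquely optimal near $-L_k$, and the posterior parameters involved stay in a compact set. On this event $\|X_{n_0}\|\le\rho n_0$ and $\|\xi_{n_0}\|\le1$.

*Step 4: the rest of the run.* Condition on such a start. For a large constant $C_2\ge2$ and large $n_0$, each of the following events has probability at most $1/8$.

- $\|\xi_m\|>m^{2/3}$ for some $m>n_0$. The coordinates of $\xi_m-\xi_{n_0}$ are sub-Gaussian with variance proxy $Mm$. This gives the bound $\sum_{m>n_0}2Me^{-cm^{1/3}}$.
- $\|\xi_m\|>C_2\sqrt n$ for some $n_0\le m\le2n$. Doob's inequality gives the bound $(1+2Mn)/(C_2^2n)$.
- For some $m\ge n_0$, all $D_{k,m}$ are positive and $D_{k_{m+1},m}^2>\min_kD_{k,m}^2+\sqrt m$. By (1) and (2), the probability is at most $\sum_{m\ge n_0}Ne^{-\sqrt m/2}$.

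Suppose none of them occurs, and put $a_m=\min\{m^{2/3},C_2\sqrt n\}$. This sequence is nondecreasing, and $a_m\ge\sqrt m$ for $m\le2n$. By induction on $m$, (6) holds and (8) gives $\|X_m\|\le\max\{\rho n_0,C_1a_m\}$ for $n_0\le m\le2n$. ∎

### B.3 Proof of Theorem 2

Let $n\le1/\Delta$ be large. Take $U$ as in Lemma 8, and put
$$U_n=\{\theta\in U:|f(\theta)-1|\le n^{-1/2}\}.$$
By Lemma 7, every ray in a fixed small cone around $e_1$ meets $U_n$ in a segment of length at least $n^{-1/2}$. Integrating in polar coordinates gives $\pi(U_n)\ge cn^{-1/2}$.

Let $\theta\in U_n$, and suppose the event of Lemma 8 occurs. For $n\le m\le2n$, the pair $(\hat p_m,B_m/m)$ is within $C/\sqrt n$ of $(\theta,H_\theta)$. The map $\Psi$ is Lipschitz near $(e_1,I)$. Moreover $\Psi(\theta,H_\theta)=f(\theta)p^\circ$ and $\|p^*-p^\circ\|\le1/n$. Hence all these $\mathcal A_m$ hold, with a constant $K$.

Next, the matrix $R=e_2e_2^\top-\alpha^2e_1e_1^\top$ satisfies $L_k^\top RL_k=\gamma^2\mathbf 1[k=1]$ and $\langle R,I\rangle=1/4$. If $U$ is small enough, then on the same event
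$$\gamma^2\sum_{m=n}^{2n-1}\mathbf 1[k_{m+1}=1]=\langle R,B_{2n}-B_n\rangle\ge n\langle R,H_\theta\rangle-C\sqrt n\ge n/10 .$$

By (2), the sum in (3) is therefore at least
$$\sum_{m=n}^{2n-1}\mathbb P_\pi(\mathcal A_m,\ k_{m+1}=1)\ge c\,n\,\pi(U_n)\ge c\sqrt n .$$
Apply Proposition 1 with $n=\lfloor\min\{1/\Delta,(\log T)/C\}\rfloor$. It gives $\mathbb E[N_0(T+1)]\ge cn^{(M+2)/2}-n$, which proves the theorem. ∎

## C Regret Analysis of the Steering Game

*Proof of Theorem 3.* We first take $\eta=0$, so that all non-null actions have loss vector $e_1$. We break ties by minimizing $s^\top\tilde p$. TS then plays the null action if the first coordinate $u$ of the sample is positive, and plays a minimizer of $s^\top\tilde p$ if $u<0$. In particular $q_m=\bar\Phi(D_{1,m})$.

Fix $\theta$ in the set $U=\{1\le\theta_1\le2,\ \sum_{j\ge2}|\theta_j|\le1/2\}$, and work under $\mathbb P_\theta$. We have $(m/4)I\preceq B_m\preceq(\lambda+4m)I$. The vector $B_m(\hat p_m-\theta)+\lambda\theta$ is a martingale with second moment at most $Cm$. Therefore
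$$\mathbb E\|\hat p_m-\theta\|\le C/\sqrt m.\tag{9}$$

Let $P$ be the orthogonal projection onto $e_1^\perp$, and put $h_m=PB_m\hat p_m$. We identify each action $k_m$ with its vector $s$. Since $PS_s^\top=P$,
$$h_{m+1}=h_m+P\theta+\theta_1k_{m+1}+P\epsilon_{m+1},\qquad PB_mP=(m+\lambda)P,\qquad PB_me_1=\sum_{l\le m}k_l .$$
Given its first coordinate $u$, a sample from $g_m$ thus satisfies
$$(m+\lambda)P\tilde p\sim\mathcal N\big(h_m-uPB_me_1,\ (m+\lambda)P\big).\tag{10}$$
The contact point is the mode at $u=0$, so $\Psi(\hat p_m,B_m)=h_m/(m+\lambda)$.

For $X\sim\mathcal N(\mu,\sigma^2)$ we have $\mathbb E[\,|X|\mid X<0\,]\le\max\{-\mu,0\}+\sigma$. For $\mu\ge0$, this holds because the mean excess of a log-concave law is decreasing. For $\mu<0$, it holds because $\mathbb E[Z\mid Z>a]\le\mathbb E[Z\mid Z>0]<1$ for a standard Gaussian $Z$ and $a<0$.

Let $\tilde p$ be the sample that selects $k_{m+1}$, which is conditioned on $u<0$. The last inequality, (9) and $\theta_1>0$ give $\mathbb E|u|\le C/\sqrt m$. By (10), the vector $d_m=(m+\lambda)P\tilde p-h_m$ satisfies $\mathbb E\|d_m\|\le C\sqrt m$.

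Since $k_{m+1}$ minimizes $s^\top(h_m+d_m)$, we have $k_{m+1}^\top h_m\le-\|h_m\|_\infty+2\|d_m\|$. Also $h_m^\top P\theta\le\|h_m\|_\infty/2$. Hence
$$\mathbb E\|h_{m+1}\|^2\le\mathbb E\|h_m\|^2-\mathbb E\|h_m\|_\infty+C\sqrt m .$$
Summing from the end of the initialization gives $\sum_{m=n}^{2n-1}\mathbb E\|h_m\|_\infty\le Cn^{3/2}$.

Let $n\le1/\Delta$ be large, so that $\|p^*\|\le2/n$. By Markov's inequality and (9), there is a constant $K$ with $\sum_{m=n}^{2n-1}\mathbb P_\theta(\mathcal A_m)\ge n/2$ for all $\theta\in U$. The sum in (3) is then at least $\pi(U)n/2$. With $n$ chosen as in Appendix B.3, Proposition 1 gives $\mathbb E[N_0(T+1)]\ge cn^{(M+3)/2}$ for $\eta=0$.

Finally, run the games with $\eta=0$ and $\eta>0$ on the same random inputs. The feedback and the best non-null action do not depend on $\eta$. Almost surely, all samples in the first $T$ rounds of the run with $\eta=0$ have $u\ne0$. So the two runs agree up to round $T$ for all small enough $\eta$. Bounded convergence completes the proof. ∎

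## D Proof of the Regret Upper Bound

We treat all $\omega\ge1$ together. Fix $j$, and write $\Delta=\Delta_j$ and $\ell=L_j-L_1$. Definition 1 gives $\Delta\le\|\ell\|\le C$.

Let $\mathcal F_t$ be the history before round $t$. Let $\mathcal F_t^+$ also contain the sample and action of round $t$. Put $\delta_t=\hat p_t-p^*$, so that
$$B_t\delta_t=-\lambda p^*+\sum_{s<t}S_{i(s)}^\top\epsilon_s .$$
For a set $J$ of actions, let $V_J=\bigcap_{k\notin J}\ker S_k$, which is $\mathbb R^M$ if $J$ contains all actions. Let $v_t^J$ be the $B_t$-orthogonal projection of $\delta_t$ onto $V_J$.

### D.1 Mixtures over Subspaces

**Lemma 9.** *For $r\ge1$ and $G\ge3$ there is a nonnegative $(\mathcal F_t^+)$-supermartingale $Y_t^{r,G}$ with $Y_1^{r,G}\le Cr^M(\log G)^N$ such that*
$$Y_t^{r,G}\ge\exp\Big(\frac{1-r^{-2}}2\|v_t^J\|_{B_t}^2+\frac\lambda{16}\|v_t^J\|^2\Big)$$
*whenever $1\le N_k(t)\le G$ for all $k\in J$.*

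*Proof.* For every $v$, the sub-Gaussian assumption makes
$$\mathcal E_t(v)=\exp\big(v^\top B_t\delta_t-\tfrac12\|v\|_{B_t}^2+\tfrac\lambda4\|v\|^2\big)$$
a supermartingale. Its initial value is $\exp(-\lambda v^\top p^*-\lambda\|v\|^2/4)\le e^\lambda$.

Choose a set $J$, and for each $k\in J$ a power of two $\nu_k\in[1,G]$. Put $\bar B=\lambda I+\sum_{k\in J}\nu_kS_k^\top S_k$. Integrate $\mathcal E_t(v)$ against the centered Gaussian measure on $V_J$ with precision $r^{-2}\bar B$. Let $Y_t^{r,G}$ be $(3r^2)^{M/2}$ times the sum of these integrals. There are at most $(2+\log_2G)^N$ choices, which gives the bound on $Y_1^{r,G}$.

Now take the choice with $\nu_k\le N_k(t)<2\nu_k$. As quadratic forms on $V_J$, we have $\bar B\preceq B_t\preceq2\bar B$. Hence $F=B_t-\frac\lambda2I+r^{-2}\bar B$ satisfies $0\prec F\preceq3\bar B$ there. With determinants taken on $V_J$, the integral equals
$$\Big(\frac{\det(r^{-2}\bar B)}{\det F}\Big)^{1/2}\max_{v\in V_J}\exp\big(v^\top B_t\delta_t-\tfrac12v^\top Fv\big).$$
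The first factor is at least $(3r^2)^{-M/2}$. In the second, take $v=v_t^J/(1+r^{-2})$ and use $F\preceq(1+r^{-2})B_t-\frac\lambda2I$. The exponent is then at least $\|v_t^J\|_{B_t}^2/(2+2r^{-2})+\lambda\|v_t^J\|^2/16$, which suffices. ∎

From now on, $t\le T$ is a round after the initialization. Apply Lemma 9 with $r=2$, $G=T$ and $J$ the set of all actions. By Markov's inequality there is $C_0$ such that
$$\mathcal G_t=\{\|\delta_t\|_{B_t}^2\le C_0\log T\}\quad\text{satisfies}\quad\mathbb P(\mathcal G_t^c)\le1/T .$$
Put $\Gamma=C_1\Delta^{-2}\log T$, where $C_1$ is a large constant. In particular $\Gamma\ge3$.

**Lemma 10.** *On $\mathcal G_t$ there is an $\mathcal F_t$-measurable set $J$ such that $N_k(t)\le\Gamma^N$ for $k\in J$ and $|\ell^\top(\delta_t-v_t^J)|\le\Delta/2$.*

*Proof.* One of the intervals $(\Gamma^l,\Gamma^{l+1}]$, $0\le l\le N$, contains no count $N_k(t)$. Take the first such $l$, and let $J=\{k:N_k(t)\le\Gamma^l\}$. Then
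$$\mathrm{dist}(\delta_t,V_J)^2\le C\sum_{k\notin J}\|S_k\delta_t\|^2\le C\,\Gamma^{-l-1}\log T .$$
Let $B'=\lambda I+\sum_{k\in J}N_k(t)S_k^\top S_k$, so that $B'\preceq C\Gamma^lI$. The difference $\|\delta_t-v\|_{B_t}^2-\|\delta_t-v\|_{B'}^2$ is constant for $v\in V_J$. Thus $v_t^J$ also minimizes $\|\delta_t-v\|_{B'}$ over $V_J$, and
$$\lambda\|\delta_t-v_t^J\|^2\le C\,\Gamma^l\,\mathrm{dist}(\delta_t,V_J)^2\le C\Delta^2/C_1 .$$
The claim follows when $C_1$ is large. ∎

### D.2 Probability of Exploration

**Lemma 11.** *Let $X_1,\dots,X_N$ be Gaussian with standard deviations $\sigma_k$, where $\sigma_k=0$ only if $X_k=0$. Let $i$ be a random index maximizing $X_k$. If $\mathbb P(X_1\ge\Delta/2)\ge\bar\Phi(x)$, then some $k$ with $\sigma_k>0$ satisfies*
$$\mathbb P(i=k,\ X_k\ge\Delta/4)\ge N^{-N}\bar\Phi(x-y),\qquad y=\frac{\Delta}{4N\min\{\sigma_1,\sigma_k\}} .$$

*Proof.* Suppose $\bar\Phi(a)\ge b\,\bar\Phi(x)$ with $b\le1$. Then $\bar\Phi(a-u)\ge b\,\bar\Phi(x-u)$ for all $u\ge0$. This is clear if $a\le x$, and follows from log-concavity otherwise.

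Put $d=\Delta/(4N)$ and $k_0=1$. Suppose we have found $k_l$ with
$$\mathbb P(X_{k_l}\ge\Delta/2-ld)\ge N^{-l}\bar\Phi(x).$$
By the first paragraph,
$$\mathbb P\big(X_{k_l}\ge\Delta/2-(l+1)d\big)\ge N^{-l}\bar\Phi(x-d/\sigma_{k_l}).$$
Since $X_i\ge X_{k_l}$, some $k_{l+1}$ satisfies
$$\mathbb P\big(i=k_{l+1},\ X_{k_{l+1}}\ge\Delta/2-(l+1)d\big)\ge N^{-l-1}\bar\Phi(x-d/\sigma_{k_l}).$$

Stop with $k=k_{l+1}$ if $\sigma_{k_{l+1}}\ge\sigma_{k_l}$, and continue otherwise. The standard deviations strictly decrease until we stop, so $l+1\le N$ throughout. All thresholds are therefore at least $\Delta/4$, and all standard deviations encountered are positive. When we stop, $\sigma_{k_l}\le\min\{\sigma_1,\sigma_k\}$, which gives the claim. ∎

### D.3 Proof of Theorem 4

Given $\mathcal F_t$, the variables $X_k=(L_j-L_k)^\top\tilde p_t$ are Gaussian, and $i(t)$ maximizes them. By Definition 1, their standard deviations satisfy
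$$\sigma_k=\sqrt\omega\,\|L_j-L_k\|_{B_t^{-1}}\le\frac{\sqrt\omega\,\zeta}{\sqrt{\min\{N_j(t),N_k(t)\}}}.\tag{11}$$

On $\mathcal G_t$, let $v_t=v_t^J$ with $J$ from Lemma 10, and put $x_t=|\ell^\top v_t|/\sigma_1$. Then
$$\sqrt\omega\,x_t\le\|v_t\|_{B_t}\le\sqrt{C_0\log T},\qquad \ell^\top\hat p_t\ge\Delta/2-x_t\sigma_1.\tag{12}$$
So Lemma 11 applies with $x=x_t$. Let $k_t$ and $y_t$ be the resulting $\mathcal F_t$-measurable action and shift. We divide the plays of $j$ into three cases.

**Case (A): the initialization, $N_j(t)\le\Gamma$, or $\mathcal G_t^c$.** These contribute at most $n_{\rm init}+\Gamma+2$ plays in expectation.

**Case (B): $\mathcal G_t$ holds, $N_j(t)>\Gamma$ and $N_{k_t}(t)>\Gamma$.** By Lemma 11 and (12),
$$\mathbb P(X_{k_t}\ge\Delta/4\mid\mathcal F_t)\ge\bar\Phi(C_2\sqrt{\log T}),$$
where $C_2$ does not depend on $C_1$. Action $j$ can be played only if $X_{k_t}\le0$. This has conditional probability at most
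$$\bar\Phi\Big(\frac{\Delta}{4\sigma_{k_t}}-C_2\sqrt{\log T}\Big).$$
By (11), this is at most $1/T$ when $C_1$ is large. So this case contributes at most one play.

**Case (C): $\mathcal G_t$ holds and $N_{k_t}(t)\le\Gamma<N_j(t)$.** Call this event $\mathcal C_t$. We bound the number of all such rounds. By Lemma 11,
$$\mathbb E\sum_t\mathbf 1[\mathcal C_t]\le N^N\,\mathbb E\sum_t\frac{\mathbf 1[\mathcal C_t,\ i(t)=k_t]}{\bar\Phi(x_t-y_t)}.\tag{13}$$
For each action $k$ and each $n\le\Gamma$, at most one round has $i(t)=k$ and $N_k(t)=n$. Call it $\tau_{k,n}$; it is an $(\mathcal F_t^+)$-stopping time. The terms of (13) with $x_t\le\max\{1,y_t\}$ therefore sum to at most $C\Gamma$.

Consider any other nonzero term, with $t=\tau_{k,n}$. Choose $r\in\{1,2,4,\dots\}$ with $r<x_t\le2r$. By (1) and $(x_t-y_t)^2\le x_t^2-x_ty_t$,
$$1/\bar\Phi(x_t-y_t)\le Cr\exp(x_t^2/2-x_ty_t/2).$$

We bound the two parts of the exponent. First, (12) gives
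$$\frac{x_t^2}2\le\frac{1-r^{-2}}2\|v_t\|_{B_t}^2-\frac{(\omega-1)r^2}2+2\omega .$$
Second, (11) and $1/\sigma_1\ge cx_t/\|v_t\|$ give
$$x_ty_t\ge c\,r\Delta\sqrt n+c\,\Delta r^2/\|v_t\| .$$
Also $a/u+\lambda u^2/16\ge c\,a^{2/3}$ for all $a,u>0$. Combining these bounds with Lemma 9, for $G=\Gamma^N$, yields
$$\frac1{\bar\Phi(x_t-y_t)}\le Cr\,Y_t^{r,G}\exp\Big(-c\,r\Delta\sqrt n-c(\Delta r^2)^{2/3}-\frac{(\omega-1)r^2}2\Big).$$

Optional stopping gives $\mathbb E\big[Y^{r,G}_{\tau_{k,n}}\mathbf 1[\tau_{k,n}\le T]\big]\le Cr^M(\log\Gamma)^N$. Moreover $\sum_{n\ge1}e^{-cr\Delta\sqrt n}\le C/(r\Delta)^2$. Summing over $k$, $n$ and $r$, we find that (13) is at most
$$C\Gamma+C\,\frac{(\log\Gamma)^N}{\Delta^2}\sum_{r=1,2,4,\dots}r^{M-1}\exp\Big(-c(\Delta r^2)^{2/3}-\frac{(\omega-1)r^2}2\Big).$$
Since $M\ge2$, the last sum is at most $C\Delta^{-(M-1)/2}$. If $\omega>1$, it is at most $C$.

Put $Z=\Delta^{-(M+3)/2}$ if $\omega=1$, and $Z=\Delta^{-2}$ if $\omega>1$. The three cases give
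$$\mathbb E[N_j(T+1)]\le C\Gamma+CZ(\log\Gamma)^N .$$
If $\Gamma\ge(2+Z)^2$, the last term is at most $C\sqrt\Gamma(\log\Gamma)^N\le C\Gamma$. Otherwise $\log\Gamma\le C\log(2+1/\Delta)$. This proves both claims of the theorem. ∎
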